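# The Critical Contrast for Tracing Faint Edges in Noisy Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** How faint can a long edge be before no algorithm can follow it? Ofir et al. showed that a matched filter search over monotone curves breaks down at a positive contrast, however long the edge. We prove that in images with many adjacent edges a positive limit binds every algorithm, and we determine it up to absolute constants. For step edges at distance at least $w$, with slopes between $0$ and $w/\ell$ and noise level $\sigma$, the critical contrast has order $\sigma/\sqrt{w\ell}$. Below a constant multiple of this value, no algorithm can report even one long curve that stays near a single true edge. This holds even for smooth edges. In this regime we also find the minimax rate for counting edges. Above a larger multiple, a minimum cost flow labels the edges in almost linear time, with an error that does not grow with the image. The lower bound rests on a multiscale simulation, which generates the image from noisy measurements of coarse slopes.

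## 1 Introduction

Membranes in an electron micrograph, growth rings in wood and fringes in an interferogram all appear as long edges running side by side. At low contrast such an image still looks striped, but any one edge is hard to follow, since a single slip onto a neighbor spoils the rest of the curve. This paper determines, up to constant factors, the contrast at which following an edge becomes impossible.

Ofir, Galun, Alpert, Brandt, Nadler and Basri [1] search a family of feasible curves with matched filters. For $K_L$ curves of length $L$, filter width $w$, noise level $\sigma$ and false alarm rate $\delta$, they obtain the threshold

$$T=\sigma\sqrt{\frac{2\ln(K_L/\delta)}{wL}}.\tag{1}$$

For exponential families, (1) stays positive as $L\to\infty$. They confirm this for monotone curves by finding a curve with a large response in pure noise. That argument concerns one statistic, and it leaves a basic question open: *is there a contrast below which no algorithm can extract a long edge, and how does it depend on the family of curves?* Results for a single curve suggest that there is none. A thin path from an exponential family can be detected at a contrast tending to zero [2], [3]. An isolated step edge can be located column by column at any contrast, with an error independent of its length.

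We show that such a contrast exists once the image may contain many edges. For edges separated by $w$, with slopes in $[0,w/\ell]$, it is

$$T^\infty\asymp \frac{\sigma}{\sqrt{w\ell}}.\tag{2}$$

Thus (1) gives the order of the limit for all algorithms, provided curves are counted at resolution $w$, so that $\ln K_L\asymp L/\ell$. For the monotone curves of [1], counting at pixel resolution gives $\sigma/\sqrt w$, whereas the true order is $\sigma/w$.

Two algorithms complement the lower bound. One counts edges at any contrast, and attains the minimax rate at low contrast. The other traces edges of arbitrary length once the contrast exceeds a constant multiple of (2).

## 2 Previous work

Minimax rates for estimating one boundary are classical [4]. The approach of [1] has sublinear time versions [5], [6]. Yuille and Coughlan [7] found a phase transition for Bayesian road tracking on a search tree. In the plane, Arias-Castro, Candès, Helgason and Zeitouni [2] showed that a path of length $L$ with a known start is detectable at contrast $\gg(\log L)^{-1/2}$. Chatterjee and Zeitouni [3] removed the known start.

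The closest theorem to ours is that of Garban and Sepúlveda [8]. They show that a Gaussian free field can be recovered from its values modulo a period at low temperature. At high temperature the conditional variance grows logarithmically, which they prove by extending the Fröhlich–Spencer analysis of the Kosterlitz–Thouless transition [9]. Related transitions have been predicted by replica methods for monitored particles and flux lines [10], [11]. Our threshold is a phenomenon of the same kind, but it does not follow from [8]. The level lines of a free field are neither monotone nor separated, and imposing these constraints destroys the Gaussian structure used there. We must also let the algorithm choose, after seeing the image, where it will be tested. Our proof is direct, though it borrows from [9] the idea of removing isolated clusters one scale at a time.

Our algorithms combine a three-cell filter with known tools. Least squares and discrete synchronization on grids are analyzed by Abbe et al. [12]. Minimum cost flow was introduced for phase unwrapping by Costantini [13], and our analysis of it is a Peierls argument like the one in [14]. The comparison with an erasure channel in Section 4.5 follows Polyanskiy and Wu [15].

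## 3 Edge tracing as labeling

### 3.1 Problem setup

Fix integers $\ell\ge w\ge5$. A *feasible curve* is a nondecreasing function $\gamma:\mathbb R\to\mathbb R$ with Lipschitz constant at most $w/\ell$. The case $\ell=w$ corresponds to the east/north-east curves in the lemma of [1]. A *stack* is a sequence $(\gamma_k)_{k\in\mathbb Z}$ of feasible curves with $\gamma_{k+1}\ge\gamma_k+w$. The *label* of a point is

$$h(x,y)=\max\{k:\gamma_k(x)\le y\}.$$

On the $N=n^2$ pixels $p\in\{0,\dots,n-1\}^2$ we observe

$$I(p)=\tfrac\mu2(-1)^{h(p)}+\sigma Z_p,$$

where the $Z_p$ are independent standard Gaussians. As in [1], the edges are separated steps of uniform contrast $\mu$. Put

$$\lambda=\mu\sqrt{w\ell}/\sigma .$$

The difference $\Delta(p,q)=h(q)-h(p)$ is the signed number of edges between two pixels. Following an edge means keeping this number near zero. Let

$$\mathcal R_n(\mu)=\inf_{\hat\Delta}\ \sup_{\text{stacks},\,p,\,q}\ \mathbb E\big(\hat\Delta(p,q)-\Delta(p,q)\big)^2,\qquad T^\infty=\inf\{\mu:\sup_n\mathcal R_n(\mu)<\infty\}.$$

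The risk is nonincreasing in $\mu$, since an algorithm can add noise.

Throughout, $c,C$ are positive absolute constants, $\|\cdot\|$ is the maximum norm, and $Q(v,r)=\{x:\|x-v\|\le r\}$. All statements are for $n$ sufficiently large in terms of $w,\ell,\lambda$. Algorithms may be randomized.

### 3.2 Main results

**Theorem 1.** *There is an absolute constant $c_0>0$ such that for $\lambda\le c_0$ there is a random stack with the following property. For every algorithm that reads $I$ and returns two pixels $p,q$ and a number $\hat\Delta$, and every $D\ge0$,*

$$\mathbb P\big(\|p-q\|\ge\sqrt n,\ |\hat\Delta-\Delta(p,q)|\le D\big)\le C\,\frac{D+\log\log n}{\sqrt{\log n}}.\tag{3}$$

*For each fixed $r$, the same holds, with $c_0$ depending on $r$, for a stack of smooth curves satisfying $|\gamma_k^{(i)}|\le w/\ell^i$ for $2\le i\le r$.*

**Corollary 2.** *For the stack of Theorem 1, let an algorithm report at least $n^{3/4}$ pixels in distinct columns. Let $f$ be the largest fraction of them within vertical distance $Dw$ of one edge. If $D=o(\sqrt{\log n})$, then $\mathbb Ef\to0$.*

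*Proof:* We may take $D$ to be an integer. Pick two reported pixels independently and uniformly, and return $\hat\Delta=0$. With probability at least $\mathbb Ef^2$ both are within $Dw$ of the same edge, and then $|\Delta|\le2D$. They are closer than $\sqrt n$ with probability at most $3n^{-1/4}$. Now apply (3). $\square$

**Theorem 3.** *There is an absolute constant $C_0$ such that for $\lambda\ge C_0$ we have $\mathcal R_n\le C$. Moreover, an algorithm computes labels $\hat h$ in time $N^{1+o(1)}$, and curves $\hat\gamma_k$ in time $O(N)$ each, with the following property. For every stack there is a random integer $k_0$ such that*

$$\mathbb P\big(|\hat h(p)-k_0-h(p)|>2\big)\le e^{-c\lambda^2},\qquad \mathbb P\big(|\hat\gamma_{k+k_0}(x)-\gamma_k(x)|>2w\big)\le e^{-c\lambda^2},$$

*for every pixel $p$, every $k$, and every column $x$ with $0\le\gamma_k(x)\le n-1$.*

Theorems 1 and 3 give (2). The next theorem gives the exact order of the error at low contrast.

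**Theorem 4.** *At every contrast, $\mathcal R_n\le C\big(1+(\lambda^{-2}+\lambda^{-4})\log n\big)$. For $\lambda\le c_0$,*

$$c\,\lambda^{-4}\log n\le\mathcal R_n\le C\,\lambda^{-4}\log n .$$

### 3.3 Outline of the lower bound

The edges will be level lines of a tilted random function. A faint image tells us no more than the values of this function modulo 1 at a sparse random set of sites. We group these sites into clusters at increasing scales. A plateau of random height hides the value of the function on an isolated cluster, so the cluster reveals only a noisy slope. The few clusters for which this fails pass to the next scale. In the end only noisy slopes remain, and in two dimensions they determine a height difference only up to an error of order $\sqrt{\log n}$.

## 4 Minimal traceable contrast

We say that one observation can be *simulated* from another if a randomized map, not depending on the unknown, turns the second into a sample of the first.

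### 4.1 Reduction to revealed sites

For $p=(x,y)$ put $\pi(p)=(y/w,\ y/w-x/\ell)$, and let $u(p)\in\mathbb Z^2$ be its coordinatewise integer part. Let $F$ be a Lipschitz function on the plane whose partial derivatives are at most $1/10$ in absolute value. Define

$$H(u)=\big\lfloor (u_1+u_2)/4+2F(u)\big\rfloor,\qquad h(p)=H(u(p)).\tag{4}$$

The function $H$ is nondecreasing in each coordinate, so $\{h\ge k\}$ is stable under translations $(dx,dy)$ with $dy\ge\max(0,w\,dx/\ell)$. Also $h\to\pm\infty$ as $y\to\pm\infty$. Hence $\{h\ge k\}$ is the region on and above a feasible curve. Moving up by $w$ adds $(1,1)$ to $u$ and at most 1 to $H$, so these curves form a stack.

Each set $\{u(p)=u\}$ contains exactly $w\ell$ integer points. We give the algorithm noisy values at all these points for all *sites* $u\in\mathbb Z^2\cap Q(0,n)$, which includes the image. The normalized sums over these sets are sufficient statistics. They are independent, with laws

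$$\mathcal N\big(\tfrac\lambda2(-1)^{H(u)},1\big).\tag{5}$$

The two possible laws have a common part of mass at least $1-\lambda$, and $F(u)\bmod1$ determines the parity of $H(u)$. The image can therefore be simulated from the following data, with $\varepsilon=\lambda$.

**Revealed data.** Each site belongs to a set $S_0$ independently with probability $\varepsilon$. We observe $S_0$ and the values $F(u)\bmod 1$ for $u\in S_0$.

### 4.2 Hierarchical construction of the edges

Let $m_0$ be a large absolute integer constant, and set

$$d_0=256,\qquad m_{j+1}=\lfloor 3m_j/2\rfloor,\qquad B_j=4^{m_j},\qquad d_{j+1}=B_jd_j .$$

The *nodes* of level $j$ are the points of $d_j\mathbb Z^2$. Cut each square of this grid along its rising diagonal. Let $V_j$ be the space of continuous functions that are affine on each triangle, so $V_{j+1}\subset V_j$.

For a node $v$, the *hat* $\Lambda_v\in V_j$ is 1 at $v$ and 0 at the other nodes. For $r$ a multiple of $d_j$, the *plateau* $\Pi_{v,r}\in V_j$ has nodal values $\min\{1,(2-\|x-v\|/r)_+\}$. It is 1 on $Q(v,r)$ and 0 outside $Q(v,2r)$, and its partial derivatives are bounded by $1/r$.

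Define independent random functions, with sums over the nodes of the respective level:

$$\phi_0=\sum_vU_v\Pi_{v,d_0},\qquad \phi_j=\sum_v\Big(\xi_v\Lambda_v+\sum_{i=1}^{m_j}U_{v,i}\Pi_{v,r_i}\Big)\quad(j\ge1).$$

Here $r_i=2^{i+2}d_j$ and all coefficients are independent. The $U$'s are uniform on $[0,1]$. The $\xi$'s are standard Gaussians conditioned on $|\xi|\le2^{m_j}$.

We have $0\le\phi_0\le16$, with partial derivatives bounded by $1/16$. For $j\ge1$ the partial derivatives of $\phi_j$ are bounded by

$$2^{m_j+1}/d_j+\sum_i(4r_i/d_j)^2/r_i\le130\cdot2^{m_j}/d_j .$$

For $j\ge1$ let $\mathcal A_j$ consist of the functions in $V_j$ with partial derivatives bounded by $1/(16d_{j-1})$. Since $2^{m_j}\le B_{j-1}^{3/4}$ and $m_0$ is large,

$$\psi\in\mathcal A_{j+1}\ \Longrightarrow\ \psi+\phi_j\in\mathcal A_j.\tag{6}$$

Let $J$ be the first level with $d_J\ge n^{1/4}$. From $\frac43m_j\le m_{j+1}\le\frac32m_j$ we get $B_j\le B_0d_j^{1/2}$ and $d_{j+1}\le d_0B_j^4$. Hence

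$$d_J\le Cn^{3/8},\qquad B_{J-1}\ge cn^{1/16},\qquad J\le C\log\log n.\tag{7}$$

We use (4) with

$$F=\psi+\Phi,\qquad \Phi=\phi_0+\dots+\phi_{J-1},\qquad \psi\in\mathcal A_J .$$

By (6), every such $F$ has partial derivatives bounded by $1/10$.

### 4.3 Clusters and precisions

We define random sets $S_j$ of level $j$ nodes, and functions $\tau_j\ge0$ that are constant on level $j$ triangles. Their definition does not involve $F$. Ties between nearest nodes are broken by a fixed rule.

A site of $S_0$ is *lone* if no other site of $S_0$ lies within distance $3d_0$. Let $S_1$ consist of the level 1 nodes nearest to the sites of $S_0$ that are not lone. Put $\tau_1=0$.

For $j\ge1$, give each level $j$ node an independent coin that *fails* with probability $\delta_j=2B_j^{-12}$. Split $S_j$ into *clusters*, the connected components of the relation $\|v-v'\|\le d_{j+1}$. A cluster is *small* if its diameter is at most $6d_j$, and *large* otherwise. The *anchor* $a$ of a small cluster is its lexicographically first node. Put

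$$D_a=Q(a,2^{m_j+3}d_j)\subset Q(a,d_{j+1}/4).$$

The next level is defined as follows.

1. $S_{j+1}$ consists of the level $j+1$ nodes nearest to the nodes of large clusters and to the anchors whose coin fails.
2. $\tau_{j+1}$ is the average of $\tau_j+C_1\sum_a\mathbf 1_{D_a}$ over each level $j+1$ triangle.

The sum is over all anchors. The absolute constant $C_1$ is fixed in the proof of Lemma 6 and does not depend on $m_0$. Put $\tau_*=2^{-54}$.

**Lemma 5.** *If $m_0$ is large enough and $\varepsilon$ is below a small enough constant, then for all $j\ge1$, nodes $v$ and points $x$,*

$$\mathbb P(v\in S_j)\le C\varepsilon^2d_j^{-9},\qquad \tau_j(x)\le\tau_*,\qquad \mathbb E\tau_j(x)\le C\varepsilon^2 .$$

*Proof:* Whether a node lies in a small cluster, and which one, is determined by $S_j$ within distance $d_{j+1}+6d_j$ of it. By induction, the event $\{v\in S_j\}$ depends only on the sites and lower level coins within distance $3d_j$ of $v$, because $\frac32d_{j+1}+9d_j\le3d_{j+1}$. Two such events are thus independent if their nodes are more than $6d_j$ apart.

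Let $\epsilon_j=\max_v\mathbb P(v\in S_j)$. Then $\epsilon_1\le C\varepsilon^2$. If $v$ lies in a large cluster, there are two nodes of $S_j$ within $2d_{j+1}$ of $v$ that are more than $6d_j$ apart. Indeed, either the cluster lies in $Q(v,6d_j)$, or we take $v$ and the first node outside this square on a chain from $v$. A union bound gives

$$\epsilon_{j+1}\le(7B_j)^4\epsilon_j^2+(2B_j)^2\delta_j\epsilon_j .$$

If $\epsilon_j\le B_j^{-13}/5000$, it follows that $\epsilon_{j+1}\le B_j^{-9}\epsilon_j$. The condition holds at $j=1$ for small $\varepsilon$, and persists because $B_{j+1}\le B_j^{3/2}$. This proves the first bound.

Anchors are more than $d_{j+1}$ apart, so a level $j+1$ triangle meets at most four squares $D_a$. Each has area $256d_{j+1}^2/B_j$. Thus $\max\tau_{j+1}\le\max\tau_j+2048C_1/B_j$, and these increments sum to less than $\tau_*$ when $m_0$ is large.

Finally, the expected number of squares $D_a$ covering a given point is at most $CB_j\epsilon_j$, and $\sum_jB_j\epsilon_j\le C\varepsilon^2$. $\square$

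Since $S_J\subset Q(0,2n)$, we obtain

$$\mathbb P(S_J\ne\emptyset)\le Cn^2d_J^{-11}\le Cn^{-3/4}.\tag{8}$$

### 4.4 Passing between scales

For $\psi\in V_j$, the *record* $\mathcal E_j(\psi)$ has three parts:

- the *history*, which consists of $S_0$ and the coins of levels below $j$, and determines $S_j$ and $\tau_j$;
- for each $v\in S_j$, the *window* at $v$, which is the function $\psi\bmod1$ on $Q(v,d_j)$;
- the *slope map*, which gives $\sqrt{\tau_j|T|}\,\nabla\psi|_T$ plus an independent standard Gaussian vector, for each level $j$ triangle $T$ on which $\tau_j>0$. Here $|T|$ is the area.

A *Gaussian measurement* of $\psi$ with *form* $\mathcal Q$ is a vector $A\psi+Z$, where $A$ is linear, $Z$ is standard Gaussian and $|A\psi|^2=\mathcal Q(\psi)$. The slope map has form $\int\tau_j|\nabla\psi|^2$. Forms of independent measurements add. If $\mathcal Q\le\mathcal Q'$, a measurement with form $\mathcal Q$ can be simulated from one with form $\mathcal Q'$. To see this, write $A=MA'$ with $M$ a contraction, apply $M$, and add noise with covariance $\mathrm{Id}-MM^{\mathsf T}$.

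The next lemma is the main step. It simulates a fine record from a coarse one, and also keeps approximate track of $\phi_j$.

**Lemma 6.** *For $j\ge1$ there is a randomized map, not depending on $\psi$, that takes $\mathcal E_{j+1}(\psi)$ to a pair $(E,\tilde\phi_j)$ with the following property. For each $\psi\in\mathcal A_{j+1}$, the pair can be coupled with $\phi_j$ so that $(\phi_j,E)$ has the law of $(\phi_j,\mathcal E_j(\psi+\phi_j))$ and $\sup|\phi_j-\tilde\phi_j|\le2$.*

*Proof:* Condition on the level $j$ history. For an anchor $a$, let $W_a$ be the set of 225 level $j$ nodes in $Q(a,7d_j)$. This square contains all windows of its cluster. Call the coefficients $\xi_v$, $v\in W_a$, and $U_{a,1},\dots,U_{a,m_j}$ *attached* to $a$.

The map samples all unattached coefficients itself, and adds their contribution to the windows, the slope map and $\tilde\phi_j$. We may thus treat them as zero. The functions attached to $a$ are supported in $D_a$. These squares are disjoint and avoid the windows of other clusters. The record therefore splits into independent pieces:

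(a) the windows of large clusters;

(b) the slope map outside the squares $D_a$;

(c) for each anchor $a$, the windows of its cluster and the slope map in $D_a$.

Piece (a) can be read from the windows of $\mathcal E_{j+1}(\psi)$. Piece (b) is a Gaussian measurement of $\psi$ with form at most $\int\tau_j|\nabla\psi|^2$. We now treat (c) for one anchor. By Lemma 5 it suffices to produce its slope map with $\tau_*$ in place of $\tau_j$.

*Step 1: a change of variables.* Write $U_i=U_{a,i}$ and $\Pi_i=\Pi_{a,r_i}$. For $v\in W_a$ put

$$s_v=\psi(v)-\psi(a),\qquad z_v=s_v+\xi_v,\qquad \theta=\psi(a)+\sum_iU_i\ \bmod 1 .$$

Since $\psi\in\mathcal A_{j+1}$, we have $|s_v|\le1$. On $Q(a,7d_j)$, the function $\psi+\phi_j$ equals $\theta+\sum z_v\Lambda_v$ modulo 1. So $(\theta,z)$ determines the windows.

Divide $D_a$ into the *core* $Q(a,8d_j)$ and the *rings* $Q(a,2r_i)\setminus Q(a,r_i)$. In the core,

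$$\nabla(\psi+\phi_j)=\nabla\Big(\psi-\sum s_v\Lambda_v\Big)+\sum z_v\nabla\Lambda_v .$$

The slope map there is thus a function of $z$ and an independent Gaussian measurement $X_0$ of $\psi$, with form $\tau_*\int_{\rm core}|\nabla(\psi-\sum s_v\Lambda_v)|^2$.

In ring $i$ the slope map is $A_i\psi+U_iA_i\Pi_i+Z_i$, where $|A_i g|^2=\tau_*\int_{\text{ring }i}|\nabla g|^2$. Splitting the noise into independent halves, we write it as $X_i+Y_i$, with

$$X_i=A_i\psi+Z_i'/\sqrt2,\qquad Y_i=U_iA_i\Pi_i+Z_i''/\sqrt2 .$$

Piece (c) is a function of $\theta$, $z$, the $X_i$ and the $Y_i$. The vector $z$, the $X_i$ and the pairs $(U_i,Y_i)$ are all independent.

*Step 2: hiding the height.* Ring $i$ has area $12r_i^2$, so $|A_i\Pi_i|^2\le24\tau_*\le2^{-48}$. The density of $Y_i$ given $U_i=t$ is log-concave in $t$. It is therefore at least the minimum of the densities for $t=0$ and $t=1$. This minimum has mass at least $1-|A_i\Pi_i|\ge1-2^{-24}$.

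Consequently the law of $(U_i,Y_i)$ is a mixture in which, with probability $1-2^{-24}$, $U_i$ is uniform and independent of $Y_i$. Call such an index *free*. Some index is free with probability $1-2^{-24m_j}=1-B_j^{-12}$. Condition on this event, and let $i^*$ be the first free index. Then $U_{i^*}$ makes $\theta$ uniform and independent of the other entries of

$$\big(\theta,\ i^*,\ (U_i)_{i\ne i^*},\ (Y_i)_i\big).\tag{9}$$

So the conditional law of (9) does not depend on $\psi$.

*Step 3: removing the truncation.* Let $K=2^{m_j}$ and let $\varphi$ be the standard Gaussian density. Take a sample from $\mathcal N(s_v,1)$, and replace it by a uniform point of $[0,1]$ if its absolute value exceeds $K-1$. Replacement has probability at most $\eta=e^{-(K-2)^2/2}$.

On $[0,1]$ we have $\varphi(y-s_v)\ge\varphi(2)>1/20$. The result therefore has density at most $(1+20\eta)\varphi(y-s_v)\mathbf 1_{|y|\le K-1}$. This is at most $1+20\eta$ times the density of $z_v$. Applying the rule to all 225 coordinates, we find that the law of $z$ is at least $1-4500\eta\ge1-B_j^{-12}$ times a law simulated from $\mathcal N(s,\mathrm{Id})$.

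*Step 4: the map.* By Steps 2 and 3, the joint law of the variables of Step 1 is $(1-\delta_j)P'_\psi+\delta_jP''_\psi$, for probability laws $P'_\psi$ and $P''_\psi$. Under $P'_\psi$, some index is free and $z$ is produced as in Step 3. Both laws depend only on $\psi\bmod1$ on $D_a$, which determines $\nabla\psi$ there by continuity.

If the coin at $a$ fails, then $D_a$ lies in a window of $\mathcal E_{j+1}(\psi)$. The map samples from $P''_\psi$, forms piece (c), and adds the attached functions to $\tilde\phi_j$ exactly.

If the coin does not fail, the map samples (9). It obtains $z$ and the $X_i$ from the Gaussian measurements $\mathcal N(s,\mathrm{Id})$, $X_0$ and $\sqrt2X_i$, $i\ge1$. It forms piece (c) and adds $\sum z_v\Lambda_v+\sum_{i\ne i^*}U_i\Pi_i$ to $\tilde\phi_j$. The error is $\sum s_v\Lambda_v-U_{i^*}\Pi_{i^*}$, which is at most 2 in absolute value. Averaging over the coin gives the required law.

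It remains to supply the Gaussian measurements. The form $\sum s_v^2$ and the form of $X_0$ are fixed quadratic forms in the $17^2$ nodal values of $\psi$ in the core. They vanish on constants and do not depend on $d_j$, so each is at most $C\int_{\rm core}|\nabla\psi|^2$. The forms needed at $a$ thus sum to at most $C_1\int_{D_a}|\nabla\psi|^2$, for an absolute $C_1$. Together with piece (b), the total is at most

$$\int\Big(\tau_j+C_1\sum_a\mathbf 1_{D_a}\Big)|\nabla\psi|^2=\int\tau_{j+1}|\nabla\psi|^2 .$$

The equality holds because $\nabla\psi$ is constant on level $j+1$ triangles. All the measurements can therefore be simulated jointly from the slope map of $\mathcal E_{j+1}(\psi)$. $\square$

**Proposition 7.** *There is a randomized map, not depending on $\psi\in\mathcal A_J$, that takes $\mathcal E_J(\psi)$ to a pair $(E,\tilde\Phi)$. This pair can be coupled with $\Phi$ so that $E$ is distributed, given $\Phi$, as the revealed data for $\psi+\Phi$, and $\sup|\Phi-\tilde\Phi|\le16+2J$.*

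*Proof:* Apply Lemma 6 for $j=J-1,\dots,1$, using (6). At each step draw $\phi_j$ from its conditional law given $\psi+\phi_{j+1}+\dots+\phi_{J-1}$ and the output of that step. The maps themselves never use these draws. We arrive at $\mathcal E_1(\psi+\phi_1+\dots+\phi_{J-1})$.

Now let $u$ be a lone site and $v$ its nearest level 0 node. The plateau $\Pi_{v,d_0}$ is 1 at $u$ and 0 at all other sites of $S_0$. The revealed values at lone sites are therefore independent uniform variables, independent of the other revealed values. Those other values are obtained from the level 1 windows by adding a sample of $\phi_0$. Take $\tilde\Phi=\sum_{j\ge1}\tilde\phi_j$, and recall that $0\le\phi_0\le16$. $\square$

By (4) and (7), the quantities

$$\Delta(p,q)\quad\text{and}\quad 2\big(\psi(u(q))-\psi(u(p))\big)\tag{10}$$

differ by a known function of $p,q,\tilde\Phi$, up to an error of at most $C\log\log n$. This holds for all pairs $p,q$ at once.

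### 4.5 Lower bounds for all algorithms

For $u\in Q(0,n)$, let $g_u\in V_J$ have nodal values

$$\min\Big\{1,\ \frac{\log_+(n^{0.45}/\|x-u\|)}{0.05\log n}\Big\}.$$

Since $d_J=o(n^{0.4})$, we have $g_u(u)=1$, and $g_u$ vanishes outside $Q(u,2n^{0.45})$. Its gradient is at most $C/(\max\{\|x-u\|,n^{0.4}\}\log n)$. Thus

$$\int|\nabla g_u|^2\le C/\log n.\tag{11}$$

If $\|p-q\|\ge\sqrt n$, then $\|u(p)-u(q)\|\ge\sqrt n/(2\ell)-1$, so $g_{u(q)}$ vanishes at $u(p)$.

*Proof of (3):* Let $V$ be the space of functions in $V_J$ that vanish at the nodes outside $Q(0,2n)$. Consider the Gaussian law on $V$ with density proportional to $\exp(-\frac12\int|\nabla\psi|^2)$. Recall that under a Gaussian law with precision form $\mathcal Q$, a linear functional $f$ has variance $\sup_gf(g)^2/\mathcal Q(g)$.

The integral $\int|\nabla\psi|^2$ is the sum of the squared differences between horizontally or vertically adjacent nodes. Each such difference therefore has variance at most 1. Membership in $\mathcal A_J$ requires these differences to be at most $B_{J-1}/16$. By (7), this fails with probability at most $1/n$. We draw $\psi$ from the Gaussian law conditioned on $\mathcal A_J$, and define the stack by (4).

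Take $\varepsilon=\lambda$. By Section 4.1 and Proposition 7, we may regard $(p,q,\hat\Delta,\tilde\Phi)$ as a randomized function of $\mathcal E_J(\psi)$. By (10), the event in (3) places $\psi(u(q))-\psi(u(p))$ in an interval of length $D+C\log\log n$ determined by this function.

We bound the probability of the latter event. At an additive cost of $Cn^{-3/4}$, we may drop the conditioning on $\mathcal A_J$ and restrict to $S_J=\emptyset$, by (8). The record then consists of the history, which is independent of $\psi$, and the slope map. Given the record, $\psi$ is Gaussian with precision form

$$\int(1+\tau_J)|\nabla\psi|^2\le2\int|\nabla\psi|^2 .$$

The pair $p,q$ and the interval are conditionally independent of $\psi$. By (11), the conditional variance of $\psi(u(q))-\psi(u(p))$ is at least $c\log n$ for every pair with $\|p-q\|\ge\sqrt n$. Its conditional density is thus at most $C/\sqrt{\log n}$, and (3) follows. $\square$

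*Proof of the lower bound in Theorem 4:* We first show that for squared error we may take $\varepsilon=\lambda^2$. Fix any prior and one site $u$. Let $\chi=(-1)^{H(u)}$, and condition on the observations at all other sites. The conditional mean of $\Delta$ given $\chi$ is affine in $\chi$. An observation $Y$ of $\chi$ therefore lowers the Bayes risk by a fixed multiple of $\operatorname{Var}\mathbb E[\chi\mid Y]$.

Let $\rho$ be the conditional probability that $\chi=1$. If $\chi$ is revealed with probability $\varepsilon$, this variance is $4\varepsilon\rho(1-\rho)$. For the observation (5), with densities $f_\pm$, it is

$$4\rho^2(1-\rho)^2\int\frac{(f_+-f_-)^2}{\rho f_++(1-\rho)f_-}\le4\rho^2(1-\rho)^2(e^{\lambda^2}-1)\le4\lambda^2\rho(1-\rho),$$

by the convexity of $1/x$ and $\lambda\le1$. Replacing the observations one site at a time, we see that the Bayes risk for the image is at least that for the revealed data with $\varepsilon=\lambda^2$.

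Fix $p,q$ with $\|p-q\|\ge\sqrt n$. Let $\psi=\pm t\,g_{u(q)}$ with a uniform random sign, where $t=c_1\sqrt{\log n}/\varepsilon$. Both functions lie in $\mathcal A_J$ for large $n$. By Lemma 5 and (11), the Kullback–Leibler divergence between the two slope maps, averaged over the history, is

$$2t^2\int\mathbb E\tau_J\,|\nabla g_{u(q)}|^2\le Cc_1^2 .$$

For a small constant $c_1$, Pinsker's inequality and (8) show that any guess of the sign from $\mathcal E_J(\psi)$ errs with probability at least $1/4$. By (10), an estimate of $\Delta(p,q)$ with error less than $t$, together with $\tilde\Phi$, gives the correct sign. Hence $\mathcal R_n\ge t^2/4\ge c\lambda^{-4}\log n$. $\square$

### 4.6 Smooth edges

We prove the last assertion of Theorem 1. Omit $\phi_0$, so that $F\in\mathcal A_1$. Let $F'$ be the convolution of $F$ with a fixed smooth probability density supported in $Q(0,1)$. Use (4) with $F'$ in place of $F$, and with $u(p)=\pi(p)/K$ without rounding, where $K\ge1$.

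The expression inside the integer part has first partial derivatives near $1/4$ and bounded higher derivatives. By the implicit function theorem, the edges form a stack of curves $Kw\,\tilde\gamma(x/(K\ell))$ with $|\tilde\gamma^{(i)}|$ bounded in terms of $i$. A large $K=K(r)$ gives the required derivative bounds.

Group the pixels by the level 1 node nearest to $u(p)$. A group has $G\le C_rw\ell$ pixels, and its sign pattern $\chi\in\{\pm1\}^G$ is determined by the window at its node. Each pattern is a Boolean combination of boundedly many level sets of functions from a linear space of bounded dimension. The patterns thus have bounded VC dimension. Dudley's bound for VC classes [16, Ch. 8] gives $\mathbb E\max_\chi|\langle\chi,Z\rangle|\le C\sqrt G$.

By Jensen's inequality, the possible laws of the group have a common part of mass

$$\mathbb E\exp\Big(\frac\mu{2\sigma}\min_\chi\langle\chi,Z\rangle-\frac{\mu^2G}{8\sigma^2}\Big)\ge1-C_r\lambda .$$

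The image can therefore be simulated from $\mathcal E_1(F)$, where $\tau_1=0$ and the nodes of the groups enter $S_1$ independently with probability $C_r\lambda$. Lemma 5 holds with this probability in place of $\varepsilon^2$, and Lemma 6 is unchanged. Since $|F'-F|\le1$, the comparison (10) and the proof of (3) are also unchanged. $\square$

For example, taking $\ell=\lceil\sqrt{w/\kappa}\rceil$ shows that edges of curvature at most $\kappa\le1/w$ cannot be traced below contrast $c\,\sigma\kappa^{1/4}w^{-3/4}$.

## 5 Counting and tracing edges

### 5.1 Filter definition

For pixels $p=(x,y)$ and $p'=(x',y')$ put $\rho=w|x-x'|/\ell$. The definition of a stack gives, for integers $i\ge1$,

$$y'-y\ge\rho\ \Rightarrow\ h(p')\ge h(p),\qquad |y'-y|+\rho\le iw\ \Rightarrow\ |h(p')-h(p)|\le i.\tag{12}$$

Divide the image into *cells* of height $b=\lfloor w/5\rfloor$ and width $b'=\lceil b\ell/(2w)\rceil$. Then $bb'\ge w\ell/200$. For pixels in the same or adjacent columns of cells, $\rho\le b+1$.

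The *grid* consists of the complete cells outside the top three complete rows. By (12), labels in equal or adjacent cells differ by at most 1. The label of any pixel is within 2 of all labels in the nearest grid cell.

A *link* $e=(u,u')$ joins a grid cell to its right or upper neighbor in the grid. Write $\nabla_ef=f(u')-f(u)$, and let $u^*$ be the cell three rows above $u$. For pixels $p\in u$, $p'\in u'$ and $p^*\in u^*$, (12) shows that $h(p^*)-h(p)$ and $h(p^*)-h(p')$ lie in $\{0,1\}$. With $\chi=(-1)^h$, it follows that

$$h(p')-h(p)=\tfrac12\chi(p^*)\big(\chi(p')-\chi(p)\big).\tag{13}$$

Let $\bar I(u)$ be the mean of $2I/\mu$ over $u$. It equals the mean of $\chi$ plus Gaussian noise of variance $\nu^2\le800/\lambda^2$. The *response* of a link is

$$R_e=\tfrac12\bar I(u^*)\big(\bar I(u')-\bar I(u)\big).$$

Each response involves three cells, and each cell is involved in at most six responses.

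### 5.2 Counting at any contrast

*Proof of the upper bound in Theorem 4:* Let $\bar h(u)$ be the mean label of $u$. Averaging (13) gives $\mathbb ER_e=\nabla_e\bar h$. Also $\operatorname{Var}R_e\le2(\nu^2+\nu^4)$.

Let $(\iota_e)$ be the unit electric current in the grid from the cell nearest $p$ to the cell nearest $q$. Put $\hat\Delta=\sum_e\iota_eR_e$. Since $\iota$ is a unit flow, the bias is at most 4. Each response is independent of all but at most 18 responses, so

$$\operatorname{Var}\hat\Delta\le36(\nu^2+\nu^4)\sum_e\iota_e^2 .$$

The last sum is an effective resistance in a planar grid of bounded aspect ratio. It is at most $C\log n$ for large $n$. $\square$

### 5.3 The tracing algorithm

1. Compute responses $\hat R_e\in\{0,\pm1\}$ as above, with each $\bar I(u)$ replaced by its sign.
2. Find an integer function $\hat H$ on the grid that minimizes $\sum_e|\nabla_e\hat H-\hat R_e|$. Let $\hat h(p)$ be its value at the cell nearest $p$.
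3. To trace label $k$ in a column of cells, cut the column so as to minimize the number of cells below the cut with $\hat H\ge k$ plus the number above it with $\hat H<k$. Let $\hat\gamma_k(x)$ be the height of the cut in the column of cells nearest $x$.

In step 2, $\nabla\hat H-\hat R$ ranges over the integer flows on the dual graph with a prescribed divergence. This is a minimum cost flow problem of size $O(N)$ with polynomially bounded integer data, which can be solved exactly in time $N^{1+o(1)}$ [17]. Step 3 takes time $O(N)$ per label.

### 5.4 Analysis

*Proof of Theorem 3:* Call a cell *bad* if the noise in $\bar I(u)$ has absolute value at least 1. Cells are bad independently, with probability $\beta\le e^{-\lambda^2/1600}$. A cell that is not bad contains a pixel $p_u$ with $\chi(p_u)=\operatorname{sign}\bar I(u)$. In a bad cell choose any $p_u$. Put $H(u)=h(p_u)$. Then $|\nabla_eH-\hat R_e|\le2$, and by (13) this difference vanishes unless $e$ involves a bad cell.

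Call two links adjacent if they border a common unit square of the grid. Call a connected set of $s$ links *heavy* if it involves at least $s/18$ bad cells. A given set is heavy with probability at most $2^{3s}\beta^{s/18}$. Say that it is *near* $u$ if it comes within grid distance $s$ of $u$. A link is adjacent to at most six others, so at most $Cs^2\,17^s$ connected sets of size $s$ are near $u$. Hence

$$\sum_{\Gamma\text{ near }u,\ |\Gamma|=s}\mathbb P(\Gamma\text{ heavy})^{1/2}\le\alpha^s,\qquad \alpha=C\beta^{1/36}.\tag{14}$$

For large $C_0$ we have $\alpha\le\min\{1/16,e^{-c\lambda^2}\}$.

*Errors form heavy sets.* Let $f=\hat H-H$, and let $\Gamma$ be a component, of size $s$, of the set of links with $\nabla_ef\ne0$. The restriction of $\nabla f$ to $\Gamma$ has zero circulation around every unit square. It is thus the gradient of an integer function $f_\Gamma$.

Let $s'$ count the links of $\Gamma$ with $\nabla_eH\ne\hat R_e$. Comparing $\hat H$ with $\hat H-f_\Gamma$ gives

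$$s-s'\le\sum_{e\in\Gamma}|\nabla_e\hat H-\hat R_e|\le\sum_{e\in\Gamma}|\nabla_eH-\hat R_e|\le2s' .$$

So $s'\ge s/3$, and $\Gamma$ is heavy. Also $\sum_{e\in\Gamma}|\nabla_ef|\le4s$.

*Labels.* Let $M$ be the number of cells on the shorter side of the grid. By (14), a heavy set of size at least $M-1$ exists with probability at most $2N\alpha^{M-1}\le\alpha/N^2$. Errors in label differences are always $O(N)$, so this event contributes at most $C$ to the risk. On it, define $k_0$ arbitrarily.

Off this event, the bounding box of each component $\Gamma$ spans neither side of the grid. Its complement is connected, and we normalize $f_\Gamma$ to vanish there. Then $f=k_0+\sum_\Gamma f_\Gamma$ for an integer $k_0$, and

$$|f(u)-k_0|\le\sum_{\Gamma\text{ heavy, near }u}4|\Gamma|.\tag{15}$$

By (14) and Minkowski's inequality, the right side has $L^2$ norm at most $\sum_s4s\alpha^s\le C$. This gives $\mathcal R_n\le C$.

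Call $u$ *unsafe* if some heavy set is near it. This has probability at most $2\alpha$. At all other cells $\hat H=H+k_0$, by (15). The bound on labels follows.

*Curves.* Fix $k$ and $x$, and number the cells of the column nearest $x$ upward from 0. Let $t_0$ be the number of them lying wholly below $\gamma_k$. By (12), the cells numbered $t_0+2$ or higher have $h\ge k$ throughout. Allowing for the omitted rows and columns, we get $t_0b-1<\gamma_k(x)\le(t_0+6)b$. A cut at height $tb$ with $t_0\le t\le t_0+2$ is therefore within $6b\le2w$ of $\gamma_k(x)$.

Suppose the cut for label $k+k_0$ lies $r\ge1$ cells outside this range. By its optimality, at least half of those $r$ cells have $\hat H\ne H+k_0$, so they are unsafe. Round $r$ up to a power of two, $2^i$. Then one of two fixed intervals of at most $2^i$ cells contains at least $2^i/4$ unsafe cells.

For such an interval, let $X_s$ count the cells near a heavy set of size $s$. Each cell is counted with probability at most $\alpha^s$, and cells more than $4s+6$ apart are counted independently. So $\operatorname{Var}X_s\le C2^is\alpha^s$. The sum $\sum_sX_s$ has mean at most $2^i/8$ and standard deviation at most $C\sqrt{2^i\alpha}$. By Chebyshev's inequality it reaches $2^i/4$ with probability at most $C\alpha2^{-i}$. Summing over $i$ gives a total of at most $C\alpha$, which proves the bound on curves. $\square$

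## 6 Conclusion

In images with many adjacent edges, the positive contrast limit proposed in [1] holds for every tracing algorithm. Its order is $\sigma/\sqrt{w\ell}$, and bounding the curvature does not remove it. Below a constant multiple of this contrast, edges can still be counted with an error of order $\sqrt{\log n}$, but in the worst case none can be followed. Above a larger multiple, they can be followed for any distance.

The constants $c_0$ and $C_0$ are far apart. We have not located the transition between them, or shown that the risk is logarithmic at every contrast below $T^\infty$. Matching upper bounds for edges of unequal contrasts, and for edges of small curvature and unrestricted direction, also remain open.
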